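# Shortlists for an Unknown Diversity Index in Committee Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Böhm, Bredereck, and Fluschnik study how to elect a most diverse committee of size $k$ among those whose score reaches a given bound. Without the bound, one committee is optimal for every index that depends only on the sorted label counts and satisfies Weak Occurrence Balancing. We determine how many committees are needed with the bound, if the score is separable and an $\varepsilon$-fraction of it may be given up, but no diversity. For small $\varepsilon$ and large $k$, the worst-case number is $(2\varepsilon k)^{\Theta(\varepsilon^{-1/2})}$ if $\varepsilon\ge 1/k$, and $2^{\Theta(\sqrt k)}$ otherwise. The lower bound already holds for Approval Voting and additive indices. The same bounds describe the number of evaluations needed when a balancing index is given as a black box. For additive indices that satisfy Prioritization of Rare Label Balancing, the number of committees drops to $k^{\Theta(\varepsilon^{-1/4})}$ when $k$ is large in terms of $\varepsilon$, but remains $2^{\Theta(\sqrt k)}$ for $\varepsilon=0$.

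## 1 Introduction

A city funding $k$ community projects may agree on the required voter support long before it agrees on how to measure diversity. One council member counts the categories covered, another prefers entropy, and a third mostly worries about the largest category. The administration could then prepare a *shortlist* of well-supported committees that contains a best choice for whichever index is adopted later. How long must this list be?

Böhm, Bredereck, and Fluschnik [1] introduced the underlying problem of maximizing a diversity index subject to a score bound, together with axioms for such indices. Without the score bound, one greedy committee is optimal for all their indices, and the only axiom used in the proof is Weak Occurrence Balancing [1, Observation 5]. With the bound, they give polynomial-time algorithms for Richness and their Lexicographic Counting Index under separable scores, and for additive indices under polynomially bounded separable scores [1, Theorems 3 and 4]. These algorithms rely on the form of the index. We show how far the axioms alone can go.

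**Our Contributions.** We consider separable scores and indices that depend only on the sorted label counts. As in the experiments of [1], we allow a reduction of the score: a listed committee may miss the bound by an $\varepsilon$-fraction. For each index, some listed committee must be at least as diverse as the optimum under the original bound. For $\varepsilon$ below an absolute constant and large $k$, we obtain the following worst-case list sizes (Theorems 1 and 2).

| Indices | $\varepsilon=0$ | $\varepsilon>0$ |
|---|---|---|
| Weak Occurrence Balancing | $2^{\Theta(\sqrt k)}$ | $(2\varepsilon k)^{\Theta(\varepsilon^{-1/2})}$ for $k\ge1/\varepsilon$ |
| Additive | $2^{\Theta(\sqrt k)}$ | $(2\varepsilon k)^{\Theta(\varepsilon^{-1/2})}$ for $k\ge1/\varepsilon$ |
| Additive, with Prioritization of Rare Label Balancing | $2^{\Theta(\sqrt k)}$ | $k^{\Theta(\varepsilon^{-1/4})}$ for $k\ge k_0(\varepsilon)$ |

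All lower bounds hold for Approval Voting. Thus, additivity alone does not change the order of the exponent. In contrast, the axiom that [1] introduced to separate Shannon's entropy from the Simpson index reduces it to its square root.

The first row is also the number of evaluations needed for a balancing index given as a black box (Theorem 3). Hence, the score can be approximated to any fixed precision in polynomial time with no loss in diversity, but the degree of the polynomial must grow like $\varepsilon^{-1/2}$.

Statements marked with ★ are proved in the appendix.

**Related Work.** Echenique, Mekonnen, and Yenmez [4] compare diversity by majorization and describe the distributions that maximize all Schur-concave indices over a budget set simultaneously. Our lower bounds measure how badly such agreement fails under one score constraint. Prioritization of Rare Label Balancing is a discrete relative of transfer sensitivity in inequality measurement [10].

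Closest to our question are simultaneous approximations [6] and *portfolios* for norms. Building on Chakrabarty and Swamy [3], Gupta, Moondra, and Singh [7] show that any set of nonnegative $d$-dimensional vectors has a subset of size $d^{O(1/\varepsilon)}$ that approximates the minimum of every symmetric monotone norm within $1+\varepsilon$. They give a lower bound of $d^{\Omega(1/\log\log d)}$, which holds even for logarithmic factors. Our setting differs in that feasibility is given by a single score bound and the objective is not approximated. As a by-product, we obtain the tight bound $d^{\Theta(\varepsilon^{-1/2})}$ in their setting, for small $\varepsilon$ and large $d$ (Corollary 1).

The exponent $1/2$ has its origin in Bronshtein's bound on the metric entropy of convex functions [2], and independent local perturbations are the usual way to bound such entropies from below. We also use the greedy argument for polymatroids [5] and the idea of two adjacent Lagrangian optima [9].

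## 2 The Model

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are binary unless indicated, and all constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

An election consists of agents with approval ballots, a set $C$ of candidates, each carrying one of $m$ labels, and a size $k$. A *committee* is a set of $k$ candidates. For $X\subseteq C$, let $n_l(X)$ be the number of its members with label $l$.

The score is *separable*: $s(X)=\sum_{c\in X}w(c)$ with weights $w(c)\ge0$. For Approval Voting (AV), $w(c)$ is the number of agents approving $c$. We order the candidates of each label by non-increasing weight and denote the *position* of $c$ in this order by $\pi(c)$. A committee is *canonical* if it takes an initial segment from each label. Every committee can be made canonical without changing its label counts or lowering its score.

A *partition* $\mu$ is a non-increasing sequence of nonnegative integers with finite sum, called its size. There are $2^{O(\sqrt n)}$ partitions of size at most $n$. Let $T_j(\mu)=\mu_1+\dots+\mu_j$, and write $\mu\preceq\nu$ if $T_j(\mu)\le T_j(\nu)$ for all $j$; the sizes may differ. The *shape* of $X\subseteq C$ is the partition formed by its label counts. We apply $T_j$ and $\preceq$ to sets through their shapes.

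## 3 The Diversity Indices

In this paper, a *diversity index* $D$ assigns, for each $k$ and $m$, a real number to each possible shape of a committee. All four indices compared in [1] are of this kind. We use three properties from [1], each required in all elections.

**Property 1 (Present Label Maximization).** A committee containing more different labels is strictly more diverse.

**Property 2 (Occurrence Balancing).** If $n_i+2\le n_j$, then moving a seat from label $j$ to label $i$ strictly increases the diversity. *Weak* Occurrence Balancing only requires that it does not decrease.

**Property 3 (Prioritization of Rare Label Balancing).** Let two pairs of labels have counts $(a,a+d)$ and $(b,b+d)$ with $a<b$ and $d\ge2$. Moving $\lfloor d/2\rfloor$ seats from the larger to the smaller label gives a strictly higher diversity in the first pair than in the second.

For partitions of equal size, $\mu\preceq\nu$ holds exactly if $\mu$ arises from $\nu$ by moves as in Property 2 (Muirhead's lemma, see [8, Chapter 5]). Hence, under Weak Occurrence Balancing, committees satisfy

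$$S'\preceq S\ \Longrightarrow\ D(S')\ge D(S).\tag{1}$$

We call $D$ *additive* if $D(S)=\sum_l\sum_{i=1}^{n_l(S)}t(i)$ for a strictly decreasing $t\colon[k]\to\mathbb R$, which may depend on $k$. This is the form used in [1, Theorem 4]; adding a constant to $t$ changes no comparison. The Simpson, Shannon, and Lexicographic Counting indices all rank committees like additive indices.

We study three classes $\mathcal D_{\rm rare}\subseteq\mathcal D_{\rm add}\subseteq\mathcal D_{\rm bal}$: the additive indices with Property 3, all additive indices, and all indices with Weak Occurrence Balancing.

**Observation 1.** *An additive index with strictly convex $t$ satisfies Property 3. Conversely, Property 3 implies that $t$ is convex on the positions up to $k/4$.*

*Proof.* With $e=\lfloor d/2\rfloor$, balancing $(a,a+d)$ gains $\sum_{i=1}^e\big(t(a+i)-t(a+d-e+i)\big)$. For strictly convex $t$, this strictly decreases in $a$. Conversely, if $4i+2\le k$, a committee can contain the pairs $(i-1,i+1)$ and $(i,i+2)$. Property 3 then gives $t(i)-t(i+1)>t(i+1)-t(i+2)$. ∎

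## 4 How many committees are needed?

An *instance* consists of an election, a separable score, and a bound $\beta>0$ that some committee reaches. Let $\mathrm{opt}(D)$ be the highest diversity of a committee with score at least $\beta$. This is the optimum of the problem MAX-$(D,s)$-DSCR of [1].

**Definition 1.** A committee $S$ *$\varepsilon$-serves* $D$ if $s(S)\ge(1-\varepsilon)\beta$ and $D(S)\ge\mathrm{opt}(D)$. An *$\varepsilon$-shortlist* for a class of indices is a set of committees such that each index of the class is $\varepsilon$-served by one of them.

Let $M_{\rm bal}(k,\varepsilon)$ be the least number such that every instance with committee size $k$ has an $\varepsilon$-shortlist for $\mathcal D_{\rm bal}$ of at most this size. Define $M_{\rm add}$ and $M_{\rm rare}$ likewise.

*Example 1.* Let three labels have candidates of weights $(3,3,3,3)$, $(2,2,2)$, and $(1)$, and let $k=6$ and $\beta=15$. The label counts reaching $\beta$ are $(4,2,0)$, $(3,3,0)$, and $(4,1,1)$. Shannon's entropy selects $(4,1,1)$, whereas the additive index $-\sum_l n_l^3$ selects $(3,3,0)$. So a $0$-shortlist for $\mathcal D_{\rm add}$ needs two committees. For $\varepsilon=1/15$, a single committee with counts $(3,2,1)$ serves all of $\mathcal D_{\rm bal}$. ◁

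Put $\bar\varepsilon=\max\{\varepsilon,1/k\}$ and

$$F=F(k,\varepsilon)=\bar\varepsilon^{-1/2}\log(2\bar\varepsilon k).$$

Note that $\log k=O(F)$, and that $F=\sqrt k$ for $\varepsilon\le1/k$. Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** *For $0\le\varepsilon\le\varepsilon_0$ and $k\ge1/\varepsilon_0$, both $M_{\rm bal}(k,\varepsilon)$ and $M_{\rm add}(k,\varepsilon)$ are $2^{\Theta(F)}$.*

**Theorem 2.**

1. *For $0<\varepsilon\le\varepsilon_0$ and $k$ sufficiently large in terms of $\varepsilon$, we have $M_{\rm rare}(k,\varepsilon)=k^{\Theta(\varepsilon^{-1/4})}$.*
2. *For $k\ge1/\varepsilon_0$, we have $M_{\rm rare}(k,0)=2^{\Theta(\sqrt k)}$.*

The lower bounds hold for AV elections of size polynomial in $k$ and indices that also satisfy Property 1.

### 4.1 Lower Bounds

We call an instance together with a finite family of indices *$(\varepsilon,\rho)$-hard* if every committee $\varepsilon$-serves at most a $\rho$-fraction of the family. Every $\varepsilon$-shortlist for the family then has at least $1/\rho$ members.

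We view $\phi(i)=-t(i)$ as the price of the $i$-th seat of a label. The idea is to create $N$ groups of contested candidates at different positions, so that an index can price each group above or below its weight independently of the others.

**Lemma 1.** *For $g\in[N]$, let $m_g,b_g,\ell_g,w_g$ be positive integers and let $\gamma_g>0$. For each $G\subseteq[N]$, let $\phi_G\colon[k]\to\mathbb R$ be strictly increasing. Put $W=\sum_g2m_g(b_g+\ell_g)w_g$. Suppose that:*

1. *$\sum_g m_g(b_g+\ell_g)\le k$.*
2. *For $b_g<i\le b_g+\ell_g$, we have $\phi_G(i)\le w_g-\gamma_g$ if $g\in G$, and $w_g+\gamma_g\le\phi_G(i)\le2w_g$ otherwise.*
3. *There is $\Gamma>0$ with $m_g\ell_g\gamma_g\ge\Gamma$ for all $g$ and $\varepsilon W\le N\Gamma/8$.*

*Then there is an $(\varepsilon,\,kW2^{-N/6})$-hard AV instance with committee size $k$ whose indices are additive and satisfy Property 1. If all $\phi_G$ are strictly concave, the indices also satisfy Property 3.*

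*Proof.* Group $g$ has $m_g$ labels. Each of them has $b_g$ *safe* candidates with $2w_g$ approvals and $\ell_g$ *contested* candidates with $w_g$ approvals. Every agent approves one candidate.

Let $Y_G$ consist of all safe candidates and the contested candidates of the groups in $G$. Its size lies in $[k]$ and its score in $[W]$. So there is a family $\mathcal G$ of at least $2^N/(kW)$ sets $G$ for which $Y_G$ has the same size $k'$ and the same score. Let $\beta$ be this score. Add $k-k'$ *fillers*, each with its own label and no approvals. For $G\in\mathcal G$, let $S_G$ be the committee formed by $Y_G$ and the fillers.

Lower $\phi_G(1)$ until it is below $-2k\max_{i\ge2}|\phi_G(i)|$. This preserves strict monotonicity and strict concavity, and it preserves condition 2 because $b_g\ge1$. The additive index $D_G$ with $t=-\phi_G$ then satisfies Property 1. For other committee sizes $k''$, use $t(i)=(k''+1)^{-i}$, which satisfies all three properties.

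Define the profit $p_G(c)=w(c)-\phi_G(\pi(c))$. A canonical committee $S$ has total profit $s(S)+D_G(S)$. Safe candidates and fillers have nonnegative profit. A contested candidate of group $g$ has profit at least $\gamma_g$ if $g\in G$, and at most $-\gamma_g$ otherwise. Thus, profits are nonnegative in $S_G$ and negative outside.

Fix a committee $S$, which we may assume to be canonical. If it $\varepsilon$-serves $D_G$, then $D_G(S)\ge D_G(S_G)$, and hence

$$\sum_{c\in S\triangle S_G}|p_G(c)|=\beta+D_G(S_G)-s(S)-D_G(S)\le\varepsilon\beta\le N\Gamma/8.$$

Let $Z$ be the set of groups from which $S$ takes at least half of the contested candidates. Each $g\in G\triangle Z$ contributes at least $\Gamma/2$ to the sum, so $|G\triangle Z|\le N/4$. As $Z$ depends only on $S$, at most $\sum_{i\le N/4}\binom Ni\le2^{5N/6}$ sets $G$ qualify. ∎

In the first two constructions, the groups are the pairs $g=(u,p)$ of integers with $0\le u<K$ and $r\le p<2r$, so $N=rK$. Each $u$ is a scale of label counts, and $m_g$ is chosen so that all scales carry a comparable share of the score.

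*Proof of the lower bound in Theorem 1.* Let $r=\lfloor\bar\varepsilon^{-1/2}/16\rfloor$ and $K=\lfloor\log_4(k/(4r^2))\rfloor$. Since $k/(4r^2)\ge64\bar\varepsilon k$, we have $K\ge\frac12\log(2\bar\varepsilon k)$ and $N=\Omega(F)$. Set

$$b_g=p2^u,\qquad \ell_g=\gamma_g=2^u,\qquad w_g=4b_g+2\ell_g,\qquad m_g=4^{K-u}.$$

The windows $(b_g,b_g+\ell_g]$ are disjoint. On the window of $g$, let $\psi_G$ equal $b_g$ if $g\in G$, and $b_g+\ell_g$ otherwise. Outside the windows, let $\psi_G(i)=i$. Then $\psi_G$ is non-decreasing, so $\phi_G(i)=i+3\psi_G(i)$ is strictly increasing.

On the window of $g$, the price is at most $4b_g+\ell_g$ if $g\in G$. Otherwise, it lies between $4b_g+3\ell_g$ and $4b_g+4\ell_g$. This is condition 2. From $b_g+\ell_g\le2r2^u$ and $w_g\le8r2^u$, we get

$$\sum_g m_g(b_g+\ell_g)\le4r^24^K\le k,\qquad W\le32r^24^KN.$$

So condition 1 holds. Condition 3 holds with $\Gamma=4^K$, because $\varepsilon\le1/(256r^2)$.

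Finally, $W\le8k^2$ and $k<16r^24^K$ give $\log(kW)=O(K+\log r)$. This is at most $N/12$ if $\varepsilon_0$ is small enough. The instance is therefore $(\varepsilon,2^{-N/12})$-hard. ∎

Under Property 3, prices must be concave, so they cannot jump. We instead add or omit tangents of the square root function.

*Proof of the lower bounds in Theorem 2.* (1) We only need $k\ge1/\varepsilon$. Let $r=\lfloor(2^{21}\varepsilon)^{-1/4}\rfloor$ and $K=\lfloor\log_8(k/(512r^3))\rfloor$. As $512r^3\le k^{3/4}$, we have $K=\Omega(\log k)$. For $g=(u,p)$, put $d_g=2^{u+2}$ and $v_g=(2p+1)d_g$. The intervals $[v_g-d_g,v_g+d_g]$ have disjoint interiors. Let $V_G$ consist of all their endpoints and the points $v_g$ with $g\in G$. Define

$$\phi_G(i)=16r\min_{z\in V_G}\Big(\frac iz+z\Big)-\frac1i ,$$

which is strictly increasing and strictly concave. Writing $d=d_g$ and $v=v_g$, set

$$b_g=v^2,\quad \ell_g=\frac{d^2}{16}=4^u,\quad \gamma_g=\frac{2rd^2}{v},\quad w_g=32rv+\lceil2\gamma_g\rceil,\quad m_g=8^{K-u}.$$

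Since $2rd\le v\le4rd-d$, we have $2\le d/2\le\gamma_g\le d$.

Let $b_g<i\le b_g+\ell_g$. If $g\in G$, the choice $z=v$ gives $\phi_G(i)\le32rv+\gamma_g/2\le w_g-\gamma_g$. If $g\notin G$, every $z\in V_G$ has $|z-v|\ge d$, so

$$\frac iz+z\ \ge\ 2v+\frac{(z-v)^2}{z}\ \ge\ 2v+\frac{d^2}{2v}.$$

Thus $\phi_G(i)\ge32rv+4\gamma_g-1\ge w_g+\gamma_g$. The choice $z=v+d$ gives $\phi_G(i)\le32r(v+d)\le2w_g$. This is condition 2.

We can take $\Gamma=2\cdot8^K$. From $b_g+\ell_g\le256r^24^u$ and $w_g\le33rv\le528r^22^u$, we get

$$\sum_g m_g(b_g+\ell_g)\le512r^38^K\le k,\qquad W\le2^{18}r^4N\Gamma.$$

Conditions 1 and 3 follow. As $W=k^{O(1)}$ and $N=\Omega(r\log k)$, the instance is $(\varepsilon,k^{-\Omega(r)})$-hard if $\varepsilon_0$ is small enough.

(2) Let $N=\lfloor\sqrt k\rfloor-1$, $b_g=g$, and $m_g=\ell_g=\gamma_g=\Gamma=1$. On $[k]$, the function $\phi(i)=5i(2k-i)$ has first differences at least $5$ and second differences $-10$. Put $w_g=\phi(g+1)$. Obtain $\phi_G$ from $\phi$ by changing the value at each position $g+1$ by $-1$ if $g\in G$, and by $+1$ otherwise. It remains strictly increasing and strictly concave. Lemma 1 applies with $\varepsilon=0$ and $W=O(k^3)$, and yields a $(0,2^{-\Omega(\sqrt k)})$-hard instance. ∎

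### 4.2 Upper Bounds

The shortlist for $\mathcal D_{\rm bal}$ is built in three steps. We guess a partition slightly below the shape of an optimal committee, collect score within this partition, and fill the remaining seats as evenly as possible.

**Lemma 2 (★).** *For $1/k\le\varepsilon<1$, one can compute in time $2^{O(F)}$ a family $\mathcal F$ of $2^{O(F)}$ partitions of size at most $k$ with the following property. For every partition $\nu$ of size $k$, some $\mu\in\mathcal F$ satisfies $(1-\varepsilon)T_j(\nu)\le T_j(\mu)\le T_j(\nu)$ for all $j$.*

Given $\mu$, scan the candidates by non-increasing weight, and select a candidate whenever the selected set remains $\preceq\mu$. Call the result $X_\mu$.

**Observation 2.** *If $(1-\varepsilon)T_j(S)\le T_j(\mu)$ for all $j$, then $s(X_\mu)\ge(1-\varepsilon)s(S)$.*

*Proof.* We have $X\preceq\mu$ exactly if $\sum_{l\in L'}n_l(X)\le T_{|L'|}(\mu)$ for every label set $L'$. Let $P$ be a prefix of the scan, and call $L'$ tight if equality holds for $X=X_\mu\cap P$. Since $L'\mapsto T_{|L'|}(\mu)$ is submodular, the union $L^*$ of all tight sets is tight. Every rejected candidate of $P$ has its label in $L^*$. Hence

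$$|X_\mu\cap P|=T_{|L^*|}(\mu)+\sum_{l\notin L^*}n_l(P)\ge(1-\varepsilon)|S\cap P|.$$

The weight function is a nonnegative combination of indicator functions of prefixes, so the claim follows. ∎

For $|X|\le k$, let $X^+$ be the committee obtained by the greedy procedure of [1, Observation 5], started from $X$. It repeatedly adds a candidate of a currently rarest label that still has unselected candidates.

**Observation 3.** *If $X\preceq S$ for a committee $S$, then $X^+\preceq S$.*

*Proof.* For integers $a\ge0$, let $E_a(X)=\sum_l(n_l(X)-a)_+$. We have $E_a=\max_{j\ge0}(T_j-ja)$ and $T_j=\min_{a\ge0}(E_a+ja)$. So $X\preceq S$ is equivalent to $E_a(X)\le E_a(S)$ for all $a$.

Assume $X^+\ne X$, and let the last addition raise a count from $h$ to $h+1$. No count was raised beyond $h+1$, so $E_a(X^+)=E_a(X)\le E_a(S)$ for $a>h$. Every label with fewer than $h$ seats in $X^+$ is exhausted. For $a\le h$, we therefore have $\min\{n_l(X^+),a\}\ge\min\{n_l(S),a\}$ for all $l$. Summing over $l$ and subtracting from $k$ gives $E_a(X^+)\le E_a(S)$. ∎

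*Proof of the upper bounds in Theorem 1 and Theorem 2(2).* Take $\mathcal F$ from Lemma 2 if $\varepsilon\ge1/k$, and all partitions of size $k$ otherwise. List $X_\mu^+$ for every $\mu\in\mathcal F$, and discard the committees with score below $(1-\varepsilon)\beta$. Let $S$ be optimal for some $D\in\mathcal D_{\rm bal}$, and choose $\mu$ for its shape. Observations 2 and 3 give $s(X_\mu^+)\ge(1-\varepsilon)\beta$ and $X_\mu^+\preceq S$. By (1), $X_\mu^+$ $\varepsilon$-serves $D$. ∎

*Remark 1.* This size bound extends to monotone submodular scores with $s(\emptyset)=0$, such as those of Chamberlin–Courant and Proportional Approval Voting. Order $S$ arbitrarily and weight each member by its marginal contribution. By submodularity, the score of a subset of $S$ is at least its weight. Observation 2, applied within $S$, thus gives a set $X\preceq\mu$ with $s(X)\ge(1-\varepsilon)s(S)$. It suffices to replace $X_\mu$ by a highest-scoring set $\preceq\mu$. ◁

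**Lemma 3 (★).** *For $0<\varepsilon\le1/4$ and $k$ sufficiently large in terms of $\varepsilon$, we have $M_{\rm rare}(k,2\varepsilon)\le k^{O(\varepsilon^{-1/4})}$.*

This completes Theorem 2. Informally, the exponent comes from taking a square root twice. A price error of $\delta$ only affects candidates whose weight is within $\delta$ of their price, which typically costs $\delta^2$. So precision $\sqrt\varepsilon$ should suffice, and a concave function can be described to this precision with $O(\varepsilon^{-1/4})$ bits per scale. The proof must also handle nearly flat prices and single heavy candidates. It shows only that the list exists.

## 5 Indices as Black Boxes

We now consider algorithms that know the instance but can only evaluate $D$ on shapes of their choice. Their task is to output, with probability at least $2/3$, a committee that $\varepsilon$-serves $D$.

**Theorem 3.** *Let $0\le\varepsilon\le\varepsilon_0$ and $k\ge1/\varepsilon_0$.*

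1. *For $D\in\mathcal D_{\rm bal}$, a deterministic algorithm solves the task with $2^{O(F)}$ evaluations, in time $2^{O(F)}$ times a polynomial in the input size.*
2. *Every randomized algorithm needs $2^{\Omega(F)}$ evaluations in the worst case, even for AV and indices with Properties 1 and 2.*
3. *If Property 3 is promised as well, it still needs $k^{\Omega(\varepsilon^{-1/4})}$ evaluations for $\varepsilon\ge1/k$, and $2^{\Omega(\sqrt k)}$ for $\varepsilon=0$.*

Thus, for black-box algorithms, the additivity assumed in [1, Theorem 4] cannot be replaced even by all three properties together.

*Proof.* For part 1, evaluate $D$ on the shortlist built from $\mathcal F$ and return a best member.

For the other parts, take the corresponding $(\varepsilon,\rho)$-hard instance from Section 4.1, with family $(D_G)_{G\in\mathcal G}$. We modify the indices so that an evaluation almost never reveals anything about $G$. A committee $S$ *covers* a shape $\mu$ if $s(S)\ge(1-\varepsilon)\beta$ and $D_H(S)\ge D_H(\mu)$ for all $H\in\mathcal G$. Let $f_G(\mu)=1$ if no committee covers $\mu$ or if $D_G(\mu)\ge\mathrm{opt}(D_G)$. Otherwise, let $f_G(\mu)=0$.

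Fix $G_0\in\mathcal G$, and choose $\zeta>0$ so that $\zeta D_{G_0}$ varies by less than $1$ over all shapes of size $k$. Put

$$D'_G=f_G+\zeta D_{G_0},$$

and use $D_{G_0}$ for other values of $k$ and $m$.

Suppose that $D_H(\mu')>D_H(\mu)$ for all $H$. A committee covering $\mu'$ also covers $\mu$, so $f_G(\mu')\ge f_G(\mu)$ and $D'_G(\mu')>D'_G(\mu)$. Each of Properties 1–3 is a list of strict comparisons between shapes. Hence, $D'_G$ inherits each of them that all $D_H$ satisfy.

An optimal committee for $D_G$ has $f_G=1$, so every committee that $\varepsilon$-serves $D'_G$ has $f_G=1$. Such a committee covers its own shape and therefore $\varepsilon$-serves $D_G$. Consequently, any fixed output is correct for at most a $\rho$-fraction of the sets $G$.

If $\mu$ is not covered, then $f_G(\mu)=1$ for all $G$. If $S$ covers $\mu$, then $f_G(\mu)=1$ implies that $S$ $\varepsilon$-serves $D_G$. So every query has a default answer that is correct for all but a $\rho$-fraction of the sets $G$.

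Run a deterministic algorithm with $q$ queries on the default answers. For uniformly random $G$, the true run differs with probability at most $q\rho$, and the default output is correct with probability at most $\rho$. By averaging, a randomized algorithm also succeeds with probability at most $(q+1)\rho$. Thus $q\ge2/(3\rho)-1$. ∎

A *$(1+\varepsilon)$-portfolio* of a finite set $\mathcal V\subseteq\mathbb R_{\ge0}^d$ is a subset on which every symmetric monotone norm attains its minimum over $\mathcal V$ up to a factor $1+\varepsilon$ [7].

**Corollary 1 (★).** *For $0<\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, the worst-case size of a smallest $(1+\varepsilon)$-portfolio is $d^{\Theta(\varepsilon^{-1/2})}$.*

## 6 Epilogue

A single score bound turns complete agreement among balancing indices into $2^{\Theta(\sqrt k)}$ different answers. A small fixed reduction of the score makes this number polynomial, and we determined the degree up to a constant factor for three classes of indices.

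Our bounds concern the worst case, and we did not optimize constants. They do not predict list sizes on participatory budgeting data or at a particular reduction such as 10%. For indices that satisfy Properties 2 and 3 but need not be additive, they place the degree between $\Omega(\varepsilon^{-1/4})$ and $O(\varepsilon^{-1/2})$, and we leave its order open. Shortlists under the individual satisfaction constraints of [1] also remain to be studied.

# Appendix

## A Supplementary Material for Section 4

### A.1 Proof of Lemma 2

Let $r=\lceil\sqrt{5/\varepsilon}\rceil$ and $H=\log(2+k/r^2)$, so that $rH=O(F)$. Split the positive integers into consecutive intervals: $r$ of length $1$, then $r$ of length $2$, then $r$ of length $4$, and so on. The $p$-th interval of length $2^u$ starts at

$$r(2^u-1)+(p-1)2^u+1\ \ge\ p2^u.$$

Put $\kappa(I)=r/p$ for a singleton $I=\{p\}$, and $\kappa(I)=2$ for longer intervals. Then $|I|\le\kappa(I)\cdot(\min I)/r$.

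**The code.** Fix $\nu$ and write $T_j=T_j(\nu)$. The *diagram* of $\nu$ is $\{(j,i):1\le i\le\nu_j\}$. A *cell* is a product $I\times J$ of two intervals, and its *corner* is $(x,y)=(\min I,\min J)$. Its *content* $b$ is the number of diagram points in it. A cell is *met* if $b>0$, *full* if $b=|I||J|$, and *partial* if it is met but not full. A met cell satisfies $xy\le T_x\le k$.

Process the met cells by increasing $I$, and for equal $I$ by decreasing $J$. Keep the content of each full cell. Round the content of each partial cell to a multiple of $q=\lceil xy/r^2\rceil$. Round up if this keeps the running total of rounded contents at most the true running total, and round down otherwise.

The deficit between the two totals is never negative. It grows only when rounding up is not allowed, and it is then at most $q-1\le xy/r^2$. Hence,

$$\text{up to the end of column }I\text{, the deficit is at most }T_{\min I}/r^2.\tag{2}$$

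The *code* of $\nu$ lists the met cells, the full cells, and the rounded contents.

**Counting codes.** Suppose that the product of the $p$-th interval of length $2^u$ and the $p'$-th interval of length $2^v$ is met. Then the diagram contains the rectangle $((p-1)2^u,p2^u]\times((p'-1)2^v,p'2^v]$. For fixed $u$ and $v$, these rectangles are disjoint. So the number of met cells is at most

$$\sum_{u,v\ge0}\min\{r^2,\,k2^{-u-v}\}=O(r^2H^2).$$

In the grid of cells, the met cells form the diagram of a partition, and so do the full cells. This leaves $2^{O(rH)}$ choices for both.

Each singleton is the first factor of at most one partial cell and the second factor of at most one. All other partial cells have $r<x,y<k/r$, so they lie in $O(rH)$ consecutive rows and columns. If a cell is met, every cell that precedes it in both coordinates is full. Each diagonal thus contains at most one partial cell, and there are $O(rH)$ partial cells in total.

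A partial cell has at most $|I||J|/q+2\le3\kappa(I)\kappa(J)$ possible rounded contents. The product of these numbers is at most $12^{O(rH)}(r^r/r!)^2=2^{O(rH)}$. Going through all choices within these bounds enumerates a superset of the codes in time $2^{O(F)}$.

**Decoding.** Fix $j\in[k]$, let $I$ be its interval, and put $x=\min I$. A *level* is $0$ or the maximum of an interval. For a level $a\le k$, let

$$R_a=T_{x-1}+\sum_{i\in I}(\nu_i-a)_+ .$$

This is the true running total after the earlier columns and the cells of column $I$ above $a$. The code determines its rounded counterpart $\tilde R_a$.

For every $a$, we have $R_a+(j-x+1)a\ge T_j$. For the largest level $a\le\nu_j$, the excess is $\sum_{i\in I,\,i>j}(\nu_i-a)_+$. Let $J$ be the interval starting at $y=a+1$. If the excess is positive, then $|I|\ge2$ and $y\le\nu_j<\max J$, so $|J|\ge2$. The excess is therefore at most $|I||J|\le4xy/r^2\le4T_j/r^2$. Together with (2), this shows that

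$$\tilde T_j=\frac{\min_a\big(\tilde R_a+(j-x+1)a\big)}{1+4/r^2}$$

satisfies $(1-\varepsilon)T_j\le(1-5/r^2)T_j\le\tilde T_j\le T_j$.

Finally, set $P_0=0$ and $P_j=\lceil\tilde T_j\rceil$ for $j\in[k]$. As long as some $j\in[k]$ has $P_j<P_{j-1}$, or has $j<k$ and $2P_j<P_{j-1}+P_{j+1}$, increase $P_j$ by one. Discard the code if a value exceeds $k$. This takes polynomial time.

Since $(T_j)$ is integral, non-decreasing, and concave, the inequalities $P_j\le T_j$ are maintained. At the end, $\mu_j=P_j-P_{j-1}$ defines a partition with $T_j(\mu)=P_j$ for $j\le k$. Let $\mathcal F$ collect the partitions obtained from all enumerated codes. ∎

### A.2 Proof of Lemma 3

Delete all candidates at positions beyond $k$. For $\phi\colon[k]\to\mathbb R$, we call $\phi(\pi(c))$ the *price* of $c$ and write $\phi(X)$ for the total price of a set $X$. A *priced committee* is a pair $(S,\phi)$ such that:

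- $S$ is a canonical committee with $(1-2\varepsilon)\beta\le s(S)\le(1-\varepsilon)\beta$;
- $\phi$ is increasing, and concave on the positions up to $k/4$;
- weights are at least prices in $S$, and at most prices outside $S$.

In particular, $S$ maximizes $s(X)-\phi(X)$ over all $X\subseteq C$. Let $S_\infty$ consist of the first $k$ candidates when sorting by increasing position and then by non-increasing weight. It maximizes every additive index over all committees.

**Step 1: Three cases.** We show that every $D\in\mathcal D_{\rm rare}$, with increments $t$, satisfies one of the following:

- (a) $S_\infty$ $\varepsilon$-serves $D$.
- (b) Some committee with all label counts at most $2/\varepsilon+1$ $\varepsilon$-serves $D$.
- (c) There is a priced committee $(S,\phi)$ with $\phi=\tau-\xi t$ for some $\tau\in\mathbb R$ and $\xi>0$.

Suppose that (a) fails, so $s(S_\infty)<(1-\varepsilon)\beta$. For $\xi>0$, give candidate $c$ the key $w(c)+\xi t(\pi(c))$. Call a set of $k$ candidates with largest keys a *$\xi$-committee*. It is canonical, as keys strictly decrease within each label.

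For large $\xi$, $S_\infty$ is a $\xi$-committee. For small $\xi$, every $\xi$-committee has maximal score. The order of the keys changes at finitely many values of $\xi$. At each of them, the committees from both sides are $\xi$-committees and are connected by swaps of candidates with equal keys. Hence, for some $\xi>0$, there are $\xi$-committees $S$ and $\hat S=(S\setminus\{c'\})\cup\{c\}$ with

$$s(S)<(1-\varepsilon)\beta\le s(\hat S).$$

Let $\tau$ be the common key of $c$ and $c'$, and put $\phi=\tau-\xi t$. Both committees satisfy the condition on weights and prices, and the price of $c$ is $w(c)$. If $w(c)\le\varepsilon\beta$, then (c) holds by Observation 1.

Otherwise, let $S^\circ$ be a canonical committee of highest diversity among those with score at least $(1-\varepsilon)\beta$. It $\varepsilon$-serves $D$. Canonical committees $X$ have $\phi(X)=k\tau-\xi D(X)$, so $\phi(S^\circ)\le\phi(\hat S)$. Moreover, $\hat S$ contains every candidate of negative price. The positive prices in $S^\circ$ thus sum to at most those in $\hat S$, and hence to at most $s(\hat S)\le\beta+w(c)$.

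Every position from $\pi(c)$ on has price at least $w(c)>\varepsilon\beta$. So $S^\circ$ has at most $1/\varepsilon+1$ members at such positions. The $\pi(c)-1$ predecessors of $c$ lie in $S$ and have weight above $\varepsilon\beta$, so $\pi(c)-1\le1/\varepsilon$. This proves (b).

**Step 2: Cases (a) and (b).** Case (a) needs one committee. In case (b), let $\sigma_i$ be the number of labels occurring at least $i$ times in the serving committee, so that $T_j=\sum_i\min\{\sigma_i,j\}$. Round each positive $\sigma_i$ down to the nearest number of the form $\lceil(1+\varepsilon)^z\rceil$ with an integer $z\ge0$. This defines a partition $\mu$ with $(1-\varepsilon)T_j\le T_j(\mu)\le T_j$.

By Observations 2 and 3, $X_\mu^+$ $2\varepsilon$-serves $D$. At most $(2+\log_{1+\varepsilon}k)^{2/\varepsilon+1}$ partitions arise, which is at most $k$ for large $k$.

**Step 3: Case (c).** In Steps 4 and 5, we split the priced committees into $k^{O(\varepsilon^{-1/4})}$ classes such that any $(S,\phi)$ and $(S',\phi')$ in one class satisfy

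$$\big(s(S)-\phi(S)\big)-\big(s(S')-\phi(S')\big)\le\varepsilon\beta.\tag{3}$$

We list one committee from each class. Let $D$ and $(S,\phi)$ be as in (c), let $S'$ be the listed committee of the class, and let $S^*$ be a canonical optimum for $D$. Then

$$s(S')-\phi(S')\ \ge\ s(S^*)-\phi(S^*)-\varepsilon\beta\ \ge\ (1-\varepsilon)\beta-\phi(S^*).$$

As $s(S')\le(1-\varepsilon)\beta$, this gives $\phi(S')\le\phi(S^*)$, that is, $D(S')\ge D(S^*)$. So $S'$ $2\varepsilon$-serves $D$.

**Step 4: The classes.** We use Bronshtein's theorem [2] in the following form. *For $0<\delta\le1$, the convex $1$-Lipschitz functions $[0,1]\to[0,1]$ can be split into $2^{O(\delta^{-1/2})}$ sets of diameter at most $\delta$ in the supremum norm.*

Let $J$ be the least integer such that $\eta=2^{-J}$ satisfies $\eta^2\le\varepsilon/4000$. Put $\theta=\eta3^{-J}$ and $p_0=\varepsilon\beta/(4k)$. Two priced committees are in the same class if the following three records agree.

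*First record.* Record the four largest label counts of $S$, padded with zeros. Let $e\le k/4$ be the fourth. Record the number $h_0$ of positions $i\le e$ with $\phi(i)<0$, and the number $h$ of those with $\phi(i)<p_0$. There are $k^{O(1)}$ possibilities.

The function $\psi(y)=\phi(h+y)$ on $[e-h]$ is increasing and concave. Its values lie in $[p_0,\beta]$, because $S$ has a member at each position up to $e$. Split $[e-h]$ into *blocks*: the singletons below $2^J$, and the nonempty *long* blocks $[2^u,2^{u+1})\cap[e-h]$ with $u\ge J$.

*Second record.* For each block, with last element $z$, record the least $V\ge\psi(z)$ of the form $p_0(1+\theta)^i$ with integral $i$. For large $k$, there are at most $2\log k$ blocks, and the exponents $i$ form a non-decreasing sequence bounded by $O(\theta^{-1}\log k)$. This gives $k^{O(\log(1/\theta))}=k^{O(\log(1/\varepsilon))}$ possibilities.

*Third record.* Fix a long block and write $\Delta\psi(y)=\psi(y+1)-\psi(y)$. By concavity and positivity,

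$$\Delta\psi(y)\le\frac{\psi(y)}{y-1}\le\frac{2\psi(y)}{2^u}\qquad(2^u\le y<z).\tag{4}$$

For $0\le j\le J$, put

$$a_j=\frac{2V}{2^u4^{j}},\qquad g_j(y)=\sum_{x=y}^{z-1}\min\{\Delta\psi(x),a_j\}.$$

Extend $g_j$ by zero beyond $z$ and interpolate linearly. It is then convex and $a_j$-Lipschitz on $[2^u,2^{u+1}]$, with values in $[0,2V4^{-j}]$. Rescale it, apply Bronshtein's theorem with $\delta=\eta(4/3)^j$, and record the set containing it. This determines $g_j$ up to $2V\eta3^{-j}$.

Summing a geometric series over $j$, we need $O(\eta^{-1/2})$ bits per block. Altogether, there are $k^{O(\varepsilon^{-1/4})}$ classes.

**Step 5: Proof of (3).** Since $S'$ maximizes $s-\phi'$, the left side of (3) is at most

$$\sum_{c\in S}(\phi'-\phi)(\pi(c))-\sum_{c\in S'}(\phi'-\phi)(\pi(c)).$$

At each position beyond $e$, both committees have equally many members, so these terms cancel. Both contain all candidates at positions up to $h_0$. Positions in $(h_0,h]$ contribute at most $2kp_0=\varepsilon\beta/2$. It remains to show

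$$\sum_{c\in S\triangle S',\ h<\pi(c)\le e}|\phi(\pi(c))-\phi'(\pi(c))|\le\varepsilon\beta/2.\tag{5}$$

Fix a label with $n$ members in $S$ and $n'\ne n$ members in $S'$. By the symmetry of (5), assume $n<n'$. Let $\omega$ be the weight of its $n'$-th candidate, and let $I=\{y\in[e-h]:n<h+y\le n'\}$. Comparing weights with prices gives

$$\psi'(y)\le\omega\le\psi(y)\qquad(y\in I).\tag{6}$$

Consider a block containing some $y\in I$. By (4) and concavity, $\psi'(z)\le3\psi'(y)$, so $V\le6\omega$. A singleton block contributes at most $\theta V\le\eta^2V$ to (5) for this label.

In a long block, let the *type* of $y$ be the largest $j\le J$ such that $\Delta\psi(x)\le a_j$ and $\Delta\psi'(x)\le a_j$ for all $y\le x<z$. By (4), $j=0$ always qualifies. Types are non-decreasing in $y$. If $y$ has type $j$, then $\psi(y)=\psi(z)-g_j(y)$, and likewise for $\psi'$. Hence

$$|\psi(y)-\psi'(y)|\le\theta V+2V\eta3^{-j}\le3V\eta3^{-j}.\tag{7}$$

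For $j<J$, the elements of $I$ of type $j$ in this block, if any, form an interval $[p,q]$. By concavity, each of them has $\Delta\psi(y)+\Delta\psi'(y)>a_{j+1}$. Using (6) and (7),

$$\begin{aligned}(q-p)\,a_{j+1}&\le\psi(q)-\psi(p)+\psi'(q)-\psi'(p)\\&\le\big(\psi(q)-\omega\big)+\big(\omega-\psi'(p)\big)\le6V\eta3^{-j}.\end{aligned}$$

So $q-p\le12\cdot2^u\eta(4/3)^j$. Since $2^u\eta\ge1$, the interval has at most $13\cdot2^u\eta(4/3)^j$ elements. There are at most $2^u$ elements of type $J$. By (7), the block contributes at most

$$\sum_{j<J}39\cdot2^uV\eta^2(4/9)^j+3\cdot2^uV\eta3^{-J}\le74\cdot2^uV\eta^2 .$$

The lengths of the blocks meeting $I$, counted as $1$ or $2^u$, sum to at most $2n'$. With $V\le6\omega$, the label therefore contributes at most $888\,\eta^2n'\omega$. Here $n'\omega$ is at most the total weight of its members in $S'$. Summing over all labels bounds the left side of (5) by

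$$888\,\eta^2\big(s(S)+s(S')\big)\le1776\,\eta^2\beta\le\varepsilon\beta/2.\qquad∎$$

## B Supplementary Material for Section 5

### B.1 Proof of Corollary 1

For a vector, let $T_j$ be the sum of its $j$ largest absolute entries. If $T_j(x)\le\alpha T_j(y)$ for all $j$, then $\|x\|\le\alpha\|y\|$ for every symmetric monotone norm (see [7, Lemma 2]).

*Upper bound.* We may assume $0\notin\mathcal V$. Scale $\mathcal V$ so that the least value of $T_1$ is $1$. A vector attaining this value has all $T_j\le d$, so vectors with $T_1>d$ can be dropped. Multiply the remaining vectors by $d/\varepsilon$ and round their entries up. Rounding increases each $T_j$ by a factor of at most $1+\varepsilon$. After sorting, we have partitions of sizes between $d/\varepsilon$ and $2d^3/\varepsilon$.

Apply Lemma 2 to each size, and keep one vector for each partition $\mu$ that is assigned to some vector. This gives a portfolio with factor $(1+\varepsilon)/(1-\varepsilon)$ and size $d^{O(\varepsilon^{-1/2})}$. Replace $\varepsilon$ by $\varepsilon/3$.

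*Lower bound.* Take the $(\varepsilon,\rho)$-hard instance for Theorem 1 with $k=d$, so that $1/\rho=d^{\Omega(\varepsilon^{-1/2})}$. For each $G\in\mathcal G$, choose an optimal committee $S_G^*$ for $D_G$. Let $\mathcal V$ consist of their shapes, written as vectors of length $d$. The norm $\|y\|_G=\max_jT_j(y)/T_j(S_G^*)$ is symmetric and monotone, and its minimum over $\mathcal V$ is at most $1$.

Fix $y\in\mathcal V$ and consider all $G$ with $\|y\|_G\le1+\varepsilon$. The pointwise minimum of their sequences $(T_j(S_G^*))_j$ is integral, non-decreasing, and concave. It therefore belongs to a partition $\mu$, and $T_j(\mu)\ge(1-\varepsilon)T_j(y)$ for all $j$.

As $y$ is the shape of a committee with score at least $\beta$, Observations 2 and 3 show that $X_\mu^+$ $\varepsilon$-serves $D_G$ for all these $G$. They thus form at most a $\rho$-fraction of $\mathcal G$, and every portfolio has at least $1/\rho$ members. ∎
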